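# LOCAL RIEMANNIAN SGD WITH POLYLOGARITHMIC COMMUNICATION: A SHARP THRESHOLD FOR EFFICIENT AVERAGING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The known central limit theorem (CLT) for the Riemannian Federated Averaging Gradient Streams (RFedAGS) recursion needs more than $\sqrt n$ communication rounds for $n$ oracle calls per client. Its variance is inflated when communication intervals grow polynomially. We show that, for real-analytic models, any round budget $T$ with $T/\log^3 n\to\infty$ gives a CLT with the centralized covariance, together with feasible Wald regions. These models include principal subspaces and regular intrinsic means on spheres and rotation groups. Clients may be heterogeneous, and only the schedule and the averaging weights change. The threshold is sharp. Over all deterministic schedules and scalar weights, the smallest worst-case efficiency loss has order $\log^3 n/T$ when $T$ lies between a constant multiple of $\log^3n$ and $\log^4n$. With $o(\log^3n)$ rounds, even the uniform root-$n$ rate is lost. For Gevrey smoothness of order $\sigma$, the exponent 3 becomes $\sigma+2$.

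## 1 INTRODUCTION

Sites that estimate a common principal subspace or mean rotation can save communication by taking many stochastic gradient steps between synchronizations. We ask how few synchronizations still allow an average of the shared iterates to match a centralized estimator. Throughout, $n$ counts gradient calls per client and $T$ counts rounds.

In Euclidean space, iterate averaging attains the sandwich covariance $\Sigma_\star$ of the pooled empirical minimizer (Polyak & Juditsky, 1992). Li et al. (2022) extend this limit to local stochastic gradient descent (Local SGD) with growing intervals. Following Dieuleveut et al. (2020), Mangold et al. (2025) expand the bias of constant-step federated averaging and remove its leading term by Richardson–Romberg extrapolation. Other methods save rounds by changing the updates or messages. They use control variates (Karimireddy et al., 2020), Newton-type corrections (Huang & Huo, 2019; Jordan et al., 2019), or variance reduction for identically distributed clients (Dahan et al., 2026).

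On manifolds, Tripuraneni et al. (2018) prove the single-stream averaging limit, and Guan et al. (2026) estimate its covariance online. The result we improve is Theorem 3.2 of Anonymous (2026), which concerns the RFedAGS recursion of Huang et al. (2026). It gives the limit $N(0,\nu\Sigma_\star)$ for a fixed-anchor average, under conditions that force $T/\sqrt n\to\infty$. Intervals of order $m^\beta$, $\beta<1$, use $T\asymp n^{1/(1+\beta)}$ rounds and have $\nu=(1-\beta^2)^{-1}$. Its slowly varying intervals have $\nu=1$ but use $n^{1-o(1)}$ rounds.

The obstacle is client drift. With effective step $\gamma$, the synchronized points settle near a displaced target, typically at distance of order $\gamma$ from the true one. Settling takes at least order $1/\gamma$ rounds, so reducing the displacement below $n^{-1/2}$ is expensive.

We extrapolate the displaced targets to $\gamma=0$ with a polynomial of degree about $\log n$. The steps and sample sizes follow the Chebyshev prediction design of Hoel & Levine (1964). Extrapolation of growing order also appears in Monte Carlo simulation (Lemaire & Pagès, 2017), Hamiltonian simulation (Low et al., 2019) and analytic continuation (Demanet & Townsend, 2019). Here its variance cost vanishes once the smallest step is $o(\log^{-2}n)$, and settling to accuracy $1/n$ costs one more logarithm. This gives $\nu=1$ whenever $T/\log^3n\to\infty$. A lower bound shows that no deterministic schedule and scalar weights can avoid any of the three logarithms.

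The improvement requires a budget fixed in advance and more smoothness than Anonymous (2026) assumes, although every model in that paper's experiments is analytic. It needs only a $(2+\delta)$ oracle moment, and containment of the trajectory is proved rather than assumed. Section 2 gives the construction and Section 3 states the results. All proofs are in the appendix.

## 2 METHODOLOGY

### 2.1 The target and the recursion

Let $\mathcal M$ be a $d$-dimensional Riemannian manifold with distance $\operatorname{dist}$, retraction $R$ and transport $\mathcal T_x^y:T_x\mathcal M\to T_y\mathcal M$. Clients $k=1,\dots,K$ have objectives $f_k$, unbiased gradient oracles $G_k$ and positive weights $p_k$ summing to one. The target $x_\star$ is a local minimizer of $f=\sum_kp_kf_k$. Put

$$H_\star=\nabla^2f(x_\star),\qquad S=\sum_kp_k^2\operatorname{Cov}\{G_k(x_\star)\},\qquad \Sigma_\star=H_\star^{-1}SH_\star^{-1}.$$

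In round $m$, each client starts at $x^k_{m,0}=x_m$ and takes $E_m$ steps of size $\eta_m$. With $G^k_{m,l}$ the oracle response at $x^k_{m,l}$, the recursion is

$$x^k_{m,l+1}=R_{x^k_{m,l}}(-\eta_mG^k_{m,l}),\qquad U_m=\frac1{E_m}\sum_kp_k\sum_{l=0}^{E_m-1}\mathcal T_{x^k_{m,l}}^{x_m}G^k_{m,l},\tag{1}$$

$$x_{m+1}=R_{x_m}(-\gamma_mU_m),\qquad \gamma_m=E_m\eta_m.\tag{2}$$

The budget is $n=\sum_{m\le T}E_m$. Write $L=\log n$ and $J=\lceil L\rceil$.

### 2.2 An extrapolated fixed-anchor average

The design has three parameters: a largest step $h$, a variance tolerance $\varepsilon\in(0,1/2]$ and a settling time $\Theta$. Set $\Gamma_0=\varepsilon h/J^2$ and, for $0\le j\le J$,

$$\Gamma_j=\Gamma_0+(h-\Gamma_0)\sin^2\frac{\pi j}{2J},\qquad \ell_j=\prod_{i\ne j}\frac{\Gamma_i}{\Gamma_i-\Gamma_j},\qquad N_j=\lceil\Theta/\Gamma_j\rceil.\tag{3}$$

One trajectory of (1)–(2) passes through levels $j=J,\dots,0$. Level $j$ has $2N_j$ rounds with effective step $\Gamma_j$, so $T=2\sum_jN_j$. Its $i$th round starts at $x_{j,i}$ and receives the share

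$$\omega_{j,i}=\frac{|\ell_j|}{N_j\{1+\Gamma_j(N_j-i)_+\}^2}+\frac1{TL},\qquad \Omega=\sum_{j,i}\omega_{j,i}.\tag{4}$$

The interval $E_{j,i}$ is $n\omega_{j,i}/\Omega$, rounded up or down so that the intervals sum to $n$. The first half of each level is therefore a cheap burn-in, and the second half is *retained*. For a deterministic anchor $a$, the estimator is

$$\widehat x=R_a\Bigg(\sum_{j=0}^J\frac{\ell_j}{N_j}\sum_{i=N_j+1}^{2N_j}R_a^{-1}(x_{j,i})\Bigg).\tag{5}$$

**Tuning from a round budget.** Let $\sigma\ge1$ be the smoothness order, with $\sigma=1$ for analytic models. Given round budgets $T_n$ with $T_n/L^{\sigma+2}\to\infty$, take

$$s_n=\min\{T_n/L^{\sigma+2},L\}^{1/4},\qquad \varepsilon=1/s_n,\qquad h=J^{1-\sigma}/s_n,\qquad \Theta=s_nL.\tag{6}$$

This choice uses no model constant other than $\sigma$.

### 2.3 Covariance messages and output

We use the plug-in messages of Anonymous (2026) only at the $N_0$ retained points of level 0. At each such point, the server pools fresh client gradients and Hessian messages with weights $p_k$. After transport to $T_{\widehat x}\mathcal M$, these give a vector $Z_i$ and an operator $B_i$. Define

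$$\widehat H=\frac1{N_0}\sum_iB_i,\qquad \widehat S=\frac1{N_0}\sum_iZ_i\otimes Z_i,\qquad \mathcal C=\big\{y:\ n\|\widehat S^{-1/2}\widehat HR_{\widehat x}^{-1}(y)\|^2\le\chi^2_{d,1-\alpha_{\rm W}}\big\}.\tag{7}$$

**Algorithm 1** Extrapolated averaging for RFedAGS

1. Compute the steps, weights and intervals from (3), (4) and (6).
2. Run (1)–(2) through levels $J,\dots,0$, accumulating the sum in (5).
3. Collect fresh gradients and Hessian messages in the retained half of level 0.
4. Return $\widehat x$ and $\mathcal C$. Report failure if a required operation is undefined.

**Total inference cost.** Each client sends $T$ streams and $N_0\le T/2$ pairs of covariance messages. Under (6), both the number of transmitted coordinates and the number of extra oracle calls are polylogarithmic in $n$.

## 3 THEORETICAL RESULTS

We work in the anchor chart, affinely recentered so that $x_\star$ has coordinate $v=0$. Assumption B.1 requires $H_\star\succeq\mu I$. It also bounds the $j$th derivatives of the client gradients and the transport by $M^{j+1}(j!)^\sigma$ near the target, which is Gevrey smoothness of order $\sigma$. Assumption B.2 requires a $(2+\delta)$ oracle moment and a covariance that is Lipschitz at the target.

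Constants $c,C,h_*,r_*,\gamma_*$, and the meaning of "large $n$", depend only on $d$, $K$ and the constants in these two assumptions. The notation $\widetilde O$ also hides a fixed power of $L$. The design conditions are

$$\|v_1\|\le r_*,\qquad h\le h_*J^{1-\sigma},\qquad \Theta\ge\max(1,2/\mu)L,\qquad T\le L^{\sigma+3}.\tag{8}$$

### 3.1 From local updates to a curve of displaced targets

**Theorem 3.1** (Displaced targets and synchronized iterates). *Under Assumptions B.1–B.2, there is a deterministic curve $b:[0,\gamma_*]\to\mathbb R^d$ with $\|b(\gamma)\|\le C\gamma$ and the following properties.*

*(i) For every $J\ge2$, some polynomial $P_J$ of degree at most $J$ satisfies $P_J(0)=0$ and*

$$\sup_{0\le\gamma\le h_*J^{1-\sigma}}\|b(\gamma)-P_J(\gamma)\|\le Ce^{-J}.$$

*(ii) Under (8), for large $n$, the run stays in the chart on an event $\mathcal G_n$ of probability $1-\widetilde O(n^{-1-\delta/2})$. Every retained point satisfies*

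$$\mathbb E\big[\|v_{j,i}-b(\Gamma_j)\|^{2+\delta}\mathbf 1_{\mathcal G_n}\big]=\widetilde O(n^{-1-\delta/2}).$$

The curve $b$ contains client drift and transport error to all orders. The weights $\ell_j$ evaluate polynomials of degree $J$ at zero, so they remove this displacement up to $O(1/n)$.

### 3.2 The efficient limit and feasible inference

Define the efficiency loss

$$\mathcal E=n\,\mathbb E\min\{\operatorname{dist}(\widehat x,x_\star)^2,1\}-\operatorname{tr}\Sigma_\star,$$

where the minimum is taken to be one if $\widehat x$ is undefined.

**Theorem 3.2** (Efficient fixed-anchor average). *Under Assumptions B.1–B.2 and (8), for large $n$,*

$$|\mathcal E|\le C(\varepsilon+1/L).\tag{9}$$

*If also $\varepsilon\to0$, then*

$$\sqrt n\,R_{x_\star}^{-1}(\widehat x)\xrightarrow{d}N(0,H_\star^{-1}SH_\star^{-1}).\tag{10}$$

*In particular, suppose $\|v_1\|\le r_*$ and $T_n/(\log n)^{\sigma+2}\to\infty$. Then the tuning (6) eventually uses at most $T_n$ rounds and satisfies (10).*

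The number of rounds does not depend on $\delta$, and the covariance has no schedule factor.

**Corollary 3.3** (Wald regions). *Under the conditions for (10) and Assumption B.3, $\widehat H\to H_\star$ and $\widehat S\to S$ in probability, in the anchor coordinates. If $S\succ0$, then $\mathbb P(x_\star\in\mathcal C)\to1-\alpha_{\rm W}$.*

### 3.3 The necessary number of rounds

A *linear design* consists of deterministic intervals $E_m$ summing to $n$, local steps $\eta_m\in(0,1/2]$ and real weights $w_m$ summing to one. It runs (1)–(2) and returns $R_a\{\sum_mw_mR_a^{-1}(x_m)\}$, where the sum may include the final point. The weights may have any sign and size, the schedule need not be monotone, and the effective steps may be large.

**Theorem 3.4** (Lower bound). *Fix $\sigma\ge1$. For each large $n$ there is a family of models on $\mathbb R^2$, indexed by $\lambda\in[1/2,3/2]$, with two equally weighted clients and $\|v_1\|\le2n^{-1/3}$. These models satisfy Assumptions B.1–B.2 with constants independent of $n$ and $\lambda$. If $L\le T\le L^{\sigma+3}$, every linear design with at most $T$ rounds has*

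$$\sup_\lambda\mathcal E\ge c\,\frac{(\log n)^{\sigma+2}}{T}.$$

The models contain a small perturbation that a client sees clearly only during the first $O(L^{-\sigma-1})$ units of effective time in each round. Because the curvature $\lambda$ is unknown, fixed weights must in effect observe it for a total time of order $L$.

Let $\mathcal E^*(n,T)$ be the infimum, over linear designs with at most $T$ rounds, of the worst efficiency loss. The worst case is over all models that satisfy Assumptions B.1–B.2 with the constants of Theorem 3.4 and have $\|v_1\|\le r_*$.

**Corollary 3.5** (Sharp threshold). *For large $n$ and $CL^{\sigma+2}\le T\le L^{\sigma+3}$,*

$$\mathcal E^*(n,T)\asymp\frac{(\log n)^{\sigma+2}}T.$$

*For any round budgets $T_n$, one has $\limsup_n\mathcal E^*(n,T_n)\le0$ if and only if $T_n/(\log n)^{\sigma+2}\to\infty$. If $T_n=o\{(\log n)^{\sigma+2}\}$, then $\mathcal E^*(n,T_n)\to\infty$.*

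## 4 CONCLUDING REMARKS

For analytic models, the unmodified RFedAGS recursion supports efficient inference with slightly more than $\log^3n$ rounds, and no linear design does so uniformly with fewer. The converse is a worst-case statement about deterministic schedules and scalar weights. It does not cover data-dependent weights or other recursions. We have not optimized the constants and make no claim about coverage at practical sample sizes. We leave open the threshold for a single schedule that must be efficient at every time.

# APPENDIX

## A REPRESENTATIVE MODELS

For an analytic metric, the exponential map and parallel transport along short geodesics are analytic. If the $f_k$ are also analytic near a nondegenerate minimizer, Assumption B.1 holds with $\sigma=1$. The constants are uniform over anchors near $x_\star$, so $a=x_1$ is allowed.

**Principal subspaces.** The objective $-\frac12\operatorname{tr}(U^\top\Sigma_kU)$ is analytic on the Grassmannian, whatever the data distribution. A pooled eigengap and independent observations with finite moments of order $4+2\delta$ give Assumptions B.1–B.2.

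**Intrinsic means.** On a complete analytic manifold, such as a sphere or $\mathrm{SO}(3)$, the gradient $-\operatorname{Log}_x(y)$ is jointly analytic off the cut locus. Suppose the observations are independent and have compact support disjoint from the cut locus of $x_\star$. The derivative bounds are then uniform in $y$ and pass to expectations. Both assumptions hold if $H_\star\succ0$, and no density is needed.

## B DETAILED ASSUMPTIONS

The metric is smooth, $R$ is $C^2$, and $R_a$ is a diffeomorphism near $v_a=R_a^{-1}(x_\star)$. Identify $T_{x_\star}\mathcal M$ isometrically with $\mathbb R^d$ and use the chart

$$\Phi(v)=R_a\{v_a+DR_a(v_a)^{-1}v\},\qquad\text{so that }\Phi(0)=x_\star,\quad D\Phi(0)=I.$$

Since the weights in (5) sum to one, $\widehat v=\Phi^{-1}(\widehat x)$ is the same weighted average of the points $v_{j,i}=\Phi^{-1}(x_{j,i})$. In this chart, write $g_k(v)$ for the gradient of $f_k$, $\mathsf R(v,w)$ for the retraction and $\mathsf T(y,v)$ for transport from $y$ to $v$. Let $g=\sum_kp_kg_k$. Then $g(0)=0$ and $Dg(0)=H_\star$.

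**Assumption B.1** (Geometry and smoothness). There are $\sigma\ge1$, $\rho\in(0,1]$, $\mu>0$ and $M$ such that $H_\star\succeq\mu I$. For $\|v\|,\|y\|,\|w\|\le\rho$, the maps above are defined, $\mathsf T(v,v)=I$, and

$$\|D^jg_k(v)\|,\ \|D^j\mathsf T(y,v)\|\le M^{j+1}(j!)^\sigma\quad(j\ge0),\qquad \|\mathsf R(v,w)-v-w\|\le M\|w\|^2,$$

$$\|R_{x_\star}^{-1}\Phi(v)-v\|+\big|\operatorname{dist}(\Phi(v),x_\star)-\|v\|\big|\le M\|v\|^2.\tag{11}$$

**Assumption B.2** (Oracle). Let $q=2+\delta\in(2,4]$. Conditional on all earlier responses, a response at $\|v\|\le\rho$ has mean $g_k(v)$ and $q$th absolute moment at most $M$. Its covariance $S_k(v)$ satisfies $\|S_k(v)-S_k(0)\|\le M\|v\|$. Simultaneous responses of different clients are conditionally uncorrelated.

**Assumption B.3** (Covariance messages). The fresh gradients satisfy Assumption B.2. The Hessian messages are conditionally unbiased for $\nabla^2f_k$ and have a uniformly bounded conditional moment of some order greater than one.

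## C PROPERTIES OF THE SCHEDULE

**Lemma C.1.** *Let $J\ge2$, $h\le1$ and $\Theta\ge L$. Then $\sum_j\ell_jP(\Gamma_j)=P(0)$ for every polynomial of degree at most $J$, and*

$$1\le\ell_0\le\Lambda:=\sum_j|\ell_j|\le1+3\varepsilon,\qquad T\le\frac{8\Theta J^2}{\varepsilon h},\qquad 1\le\Omega\le1+C(\varepsilon+1/L).$$

*Proof.* The first identity is Lagrange interpolation. By (3), $\ell_0\ge1$ and $\ell_j$ has sign $(-1)^j$. Apply the identity to the Chebyshev polynomial of degree $J$ in the variable $(h+\Gamma_0-2\gamma)/(h-\Gamma_0)$. Its value at $\Gamma_j$ is $(-1)^j$, so

$$\Lambda=\cosh\{2J\operatorname{artanh}(\sqrt\varepsilon/J)\}\le\cosh(2.1\sqrt\varepsilon)\le1+3\varepsilon.$$

Next, $\Gamma_j\ge hj^2/J^2$ and $N_j\le2\Theta/\Gamma_j$. Hence $T\le4\Theta J^2h^{-1}(\varepsilon^{-1}+2)$, which gives the round bound. Finally,

$$\sum_{i\le N_j}\{1+\Gamma_j(N_j-i)\}^{-2}\le1+1/\Gamma_j\le2N_j/\Theta,$$

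so $\Lambda\le\Omega\le\Lambda(1+2/\Theta)+1/L$. □

Under (8) and for large $n$, the lemma and (4) imply

$$E_{\min}\ge\frac{cn}{L^{\sigma+4}},\qquad \frac n{E_{j,i}}\le\frac{CN_j\{1+\Gamma_j(N_j-i)_+\}^2}{|\ell_j|},\qquad \frac{n\ell_0^2}{N_0E_{0,i}}=1+O(\varepsilon+1/L)\quad(i>N_0),\tag{12}$$

where $E_{\min}$ is the shortest interval.

## D THE CURVE OF DISPLACED TARGETS

Multiply $g_k(y)$ and $\mathsf T(y,v)$ by a fixed smooth cutoff in $y$ that equals one on $\|y\|\le\rho/2$ and is supported in $\|y\|<\rho$. Let $y_k(t,v)$ solve $\dot y=-g_k(y)$ with $y(0)=v$. Define the mean stream

$$u(v,\gamma)=\sum_kp_k\int_0^1\mathsf T\{y_k(\gamma s,v),v\}\,g_k\{y_k(\gamma s,v)\}\,ds.\tag{13}$$

By the variational equations, bounds on $g_k$, $\mathsf T$ and their first two derivatives give bounds on the first two derivatives of $u$. Since $u(v,0)=g(v)$ near zero,

$$\|u(0,\gamma)\|\le C|\gamma|,\qquad \|D_vu(v,\gamma)-H_\star\|\le C(\|v\|+|\gamma|).\tag{14}$$

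Choose $r\le\rho/8$ small, and let $\gamma_*$ be a small multiple of $r$, so that the second bound is at most $\mu/4$ for $\|v\|\le r$ and $\gamma\le\gamma_*$. The map $v\mapsto v-H_\star^{-1}u(v,\gamma)$ is then a $1/4$-contraction of this ball into itself. Define $b(\gamma)$ as its fixed point. Thus $u(b(\gamma),\gamma)=0$, $\|b(\gamma)\|\le C\gamma\le r/8$, and

$$\|u(v,\gamma)\|\ge\tfrac34\mu\|v-b(\gamma)\|.\tag{15}$$

*Proof of Theorem 3.1(i).* Let $g_k^J$ and $\mathsf T^J$ be the Taylor polynomials of degree $J$ at the origin, and put $\rho_J=c_1J^{1-\sigma}$. Consider complex arguments of norm at most $\rho_J$. For $1\le j\le J$ and $i\le\min(j,2)$, the $i$th derivative of the homogeneous part of degree $j$ is bounded by

$$C^{j+1}(j!)^{\sigma-1}\rho_J^{\,j-i}\le C^{j+1}j^{2\sigma}c_1^{\,j-i},$$

because $j!\le j^2J^{j-i}$. Summing over $j$ bounds the polynomials and their first two derivatives, uniformly in $J$ and in all small $c_1$. On real arguments, the Taylor remainder is at most $C^{J+2}\{(J+1)!\}^{\sigma-1}\rho_J^{J+1}\le Ce^{-J}$ for small $c_1$.

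Define $u^J$ by (13) with these polynomials. For small $c_2$, the complex flows stay in the ball of radius $\rho_J$ when $\|v\|\le\rho_J/2$ and $|\gamma|\le c_2\rho_J$. On that set $u^J$ is holomorphic and satisfies (14).

After decreasing $c_1$ and $c_2$, the same contraction acts on the complex ball $\|v\|\le\rho_J/2$. Its iterates converge uniformly to a holomorphic zero $b^J(\gamma)$ of $u^J$. This zero has norm at most $\rho_J/2\le r$, vanishes at $\gamma=0$ and is real for real $\gamma$.

Gronwall's inequality gives $\|u-u^J\|\le Ce^{-J}$ on real arguments. By (15), $\|b-b^J\|\le Ce^{-J}$ on $[0,c_2\rho_J]$. Let $P_J$ be the Taylor polynomial of $b^J$ of degree $J$. Cauchy's estimates give $\|b^J-P_J\|\le Ce^{-J}$ for $|\gamma|\le c_2\rho_J/e$. Take $h_*=c_1c_2/e$, with $c_1c_2\le\gamma_*$. □

## E WITHIN-ROUND ERRORS AND THE STATE BOUND

We analyze an auxiliary recursion and show that it agrees with (1)–(2) with high probability. It uses the cutoff fields of Section D and makes three further changes:

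- the oracle noise is zero at points with $\|y\|>\rho/2$;
- $\mathsf R(y,w)$ is replaced by $y+w$ if $\|y\|>\rho/2$ or $\|w\|>\rho$;
- each synchronized point is projected onto the ball of radius $r$.

Its retraction error is everywhere at most $C\min(\|w\|^2,\|w\|)$. Write $\|\cdot\|_{L^q}$ for moment norms.

**Lemma E.1** (One round). *Consider an auxiliary round with starting point $v$, effective step $\gamma\le\gamma_*$ and interval $E$. Put $\eta=\gamma/E$ and $\xi=U-u(v,\gamma)$. Let $X_l^k$ be client $k$'s local point minus $y_k(l\eta,v)$. Conditional on the past,*

$$\Big\|\max_{l\le E}\|X_l^k\|\Big\|_{L^q}\le\frac{C\gamma}{\sqrt E},\qquad \|\xi\|_{L^q}\le\frac C{\sqrt E},\qquad \|\mathbb E\xi\|\le\frac CE,\qquad \|E\operatorname{Cov}(\xi)-S\|\le C(\|v\|+\gamma).$$

*Proof.* Fix a client and denote its local points by $y_l$. The retraction error in one step has conditional mean $O(\eta^2)$ and conditional $L^q$ norm $O(\eta)$. Combining its centered part with the oracle noise gives

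$$X_{l+1}=X_l-\eta\{g_k(y_l)-g_k(y_k(l\eta,v))\}+\eta D_{l+1}+O(\eta^2).$$

Here the $D_l$ are martingale differences with bounded $q$th moments, and the last bound is deterministic. Burkholder's maximal inequality and Gronwall's inequality give the first claim. Taking expectations and expanding $g_k$ to second order gives

$$\|\mathbb EX_{l+1}\|\le(1+C\eta)\|\mathbb EX_l\|+C\eta\,\mathbb E\|X_l\|^2+C\eta^2.$$

Therefore $\|\mathbb EX_l\|\le C/E$.

Split $U$ into the average of the transported noises and the average of the terms $\mathsf T(y_l,v)g_k(y_l)$. The first average is centered and has $L^q$ norm $O(E^{-1/2})$. Its covariance is $E^{-1}\{S+O(\|v\|+\gamma)\}$, by Assumption B.2, the bound $\mathbb E\|y_l-v\|\le C\gamma$, and $\mathsf T(y,v)=I+O(\|y-v\|)$.

Compare the second average with the Riemann sum for (13), whose error is $O(\eta)$. The Lipschitz bound shows that this average differs from $u(v,\gamma)$ by $O(\gamma E^{-1/2})$ in $L^q$. Taylor expansion bounds the mean of the difference by $C\max_{k,l}(\|\mathbb EX_l^k\|+\mathbb E\|X_l^k\|^2)+C\eta\le C/E$. The remaining claims follow, using Cauchy–Schwarz for the cross covariance. □

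*Proof of Theorem 3.1(ii).* Fix a level with step $\gamma$ and $2N$ rounds. Put $\Delta_i=v_i-b(\gamma)$ and $\theta=1-\mu\gamma/2$. Let $v_i^+$ be the next point before projection.

By (14), the update $v\mapsto v-\gamma u(v,\gamma)$ contracts by the factor $1-3\mu\gamma/4$. For $s,t\ge0$ we have $\min\{(s+t)^2,s+t\}\le4s^2+2t$, so the retraction error is at most $C\gamma^2\|\Delta_i\|^2+C\gamma\|\xi_i\|$. For small $\gamma_*$ it follows that

$$\|\Delta_{i+1}\|\le\|v_i^+-b(\gamma)\|\le\theta\|\Delta_i\|+C\gamma\|\xi_i\|.\tag{16}$$

Minkowski's inequality, Lemma E.1 and (8) yield

$$\|\Delta_i\|_{L^q}\le2r\theta^{i-1}+CE_{\min}^{-1/2},\qquad \theta^N\le e^{-\mu\Theta/2}\le1/n.\tag{17}$$

Together with (12), this proves the moment bound for the auxiliary recursion.

For a small constant $c_3$, let $\mathcal G_n$ be the event that every round has $\|\xi\|\le c_3$ and $\max_{k,l}\|X_l^k\|\le c_3$, and that every local step has $\eta\|G\|\le\rho$. Markov's inequality gives

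$$\mathbb P(\mathcal G_n^c)\le CT(E_{\min}^{-q/2}+E_{\min}^{1-q})=\widetilde O(n^{-q/2}).$$

Take $r_*=r/4$, and suppose that a level starts in the ball of radius $r/4$. On $\mathcal G_n$, (16) keeps $\|v_i^+-b(\gamma)\|\le3r/8$, so no projection occurs. The level ends within $r/n+Cc_3\le r/8$ of $b(\gamma)$, and hence again in the ball of radius $r/4$. All local points have norm at most $r+C\gamma_*+c_3\le\rho/2$, and all server steps have length at most $\rho$. By induction over levels, none of the modifications is used on $\mathcal G_n$. The two recursions therefore agree on this event. □

## F PROOF OF THE EFFICIENT LIMIT

*Proof of Theorem 3.2.* Since $n\mathbb P(\mathcal G_n^c)=\widetilde O(n^{-\delta/2})$, it suffices to treat the auxiliary recursion.

**Step 1: linearization on one level.** Let $A=D_vu(b(\gamma),\gamma)$. Then $A=H_\star+O(\gamma)$ and $\|I-\gamma A\|\le\theta$. Let $\zeta_i$ be $\xi_i$ minus its conditional mean, and write

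$$\Delta_{i+1}=(I-\gamma A)\Delta_i-\gamma\zeta_i+\gamma\varrho_i.$$

Put $Y_i=\|\Delta_i\|+\|\xi_i\|$. The Taylor and retraction errors contribute at most $C\min(Y_i^2,Y_i)$ to $\varrho_i$. By (16), the projection acts only if $Y_i\ge c$. It moves the point by at most $\|v_i^+-v_i\|\le C\gamma Y_i$, so it obeys the same bound. The conditional mean of $\xi_i$ contributes $O(1/E_{\min})$. Since $\min(Y^2,Y)\le Y^{q/2}$, (17) gives

$$\|\varrho_i\|_{L^2}\le C\theta^{i-1}+CE_{\min}^{-q/4}.$$

**Step 2: the level average.** Define

$$W_i=\gamma\sum_{l=\max(i,N)+1}^{2N}(I-\gamma A)^{l-i-1}.$$

Then $\|W_i\|\le C\theta^{(N-i)_+}$, and

$$W_i=A^{-1}\{I-(I-\gamma A)^{2N-i}\}=H_\star^{-1}+O(\gamma+\theta^{2N-i})\qquad(i>N).\tag{18}$$

Unroll the recursion and average over the retained points. The initial state contributes $O(\theta^N)$, and $\|W_i\varrho_i\|_{L^2}\le C\theta^{N-1}+CE_{\min}^{-q/4}$ for every $i$. Consequently,

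$$\Bigg\|\frac1N\sum_{i=N+1}^{2N}v_i-b(\gamma)+\frac1N\sum_{i=1}^{2N}W_i\zeta_i\Bigg\|_{L^2}=\widetilde O(n^{-1/2-\delta/4}).$$

**Step 3: removal of the drift.** Theorem 3.1(i) and Lemma C.1 give $\|\sum_j\ell_jb(\Gamma_j)\|\le C\Lambda e^{-J}\le C/n$. Thus

$$\|\widehat v+\mathsf M\|_{L^2}=\widetilde O(n^{-1/2-\delta/4}),\qquad \mathsf M=\sum_{j,i}\frac{\ell_j}{N_j}W_{j,i}\zeta_{j,i}.\tag{19}$$

Also $\|\widehat v\|\le\Lambda r\le\rho$, and (17) gives $\|\widehat v\|_{L^q}=\widetilde O(n^{-1/2})$. Hence $\mathbb E\|\widehat v\|^4\le\mathbb E\|\widehat v\|^q=\widetilde O(n^{-1-\delta/2})$. The chart errors in (11) therefore have the same $L^2$ order as the error in (19).

**Step 4: covariance.** Let $\mathsf M_0$ collect the terms of $\mathsf M$ with $j=0$ and $i>N_0$. Martingale orthogonality, Lemma E.1 and (12) bound the contribution of round $(j,i)$ to $n\mathbb E\|\mathsf M\|^2$ by

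$$\frac{C|\ell_j|}{N_j}\{1+\Gamma_j(N_j-i)_+\}^2e^{-\mu\Gamma_j(N_j-i)_+}.$$

The burn-in of level $j$ contributes at most $C|\ell_j|/\Theta$, and its retained half at most $C|\ell_j|$. Since $\sum_{j\ge1}|\ell_j|\le3\varepsilon$,

$$n\,\mathbb E\|\mathsf M-\mathsf M_0\|^2\le C(\varepsilon+1/L).\tag{20}$$

The sum of conditional covariances of the terms of $\sqrt n\,\mathsf M_0$ is

$$\frac1{N_0}\sum_{i>N_0}\frac{n\ell_0^2}{N_0E_{0,i}}\,W_{0,i}\{S+O(\|v_{0,i}\|+\Gamma_0)\}W_{0,i}^\top.$$

By (12), (17), (18) and $\Gamma_0\le\varepsilon$, it differs from $\Sigma_\star$ by $O(\varepsilon+1/L)$ in $L^1$. As $\mathsf M_0$ and $\mathsf M-\mathsf M_0$ are orthogonal, (19) and (20) prove (9).

**Step 5: the limit.** The $N_0$ increments of $\sqrt n\,\mathsf M_0$ have conditional $q$th moments $O(N_0^{-q/2})$, and $N_0\to\infty$. The Lyapunov condition therefore holds. If $\varepsilon\to0$, the martingale CLT (Hall & Heyde, 1980, Corollary 3.1) gives $\sqrt n\,\mathsf M_0\Rightarrow N(0,\Sigma_\star)$. Equations (11), (19) and (20) yield (10).

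Finally, under (6), Lemma C.1 gives, for all sufficiently large $n$,

$$T\le8s_n^3LJ^{\sigma+1}\le s_n^4L^{\sigma+2}=\min(T_n,L^{\sigma+3}).$$

The conditions on $h$ and $\Theta$ in (8) hold eventually because $s_n\to\infty$. □

## G PROOF FOR PLUG-IN INFERENCE

*Proof of Corollary 3.3.* Work with the auxiliary recursion. By (17), a union bound and $\Gamma_0\to0$, the retained points of level 0 converge uniformly to zero in probability. So does $\widehat v$. The transport matrices and the metric in (7) are thus uniformly $I+o_{\mathbb P}(1)$. They may be replaced by $I$, because the averages of Hessian-message norms and squared gradient norms are $O_{\mathbb P}(1)$.

The conditional means of the pooled Hessian messages converge uniformly to $H_\star$. The conditional second moment of a pooled gradient is $g(v)g(v)^\top+\sum_kp_k^2S_k(v)$, which converges uniformly to $S$. In each case, the centered terms are martingale differences with a bounded moment of some order $s\in(1,2]$. By Burkholder's inequality, their average has $s$th moment $O(N_0^{1-s})\to0$. This proves consistency.

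In coordinates, $R_{\widehat x}^{-1}(x_\star)=-\widehat v+O(\|\widehat v\|^2)$. By (10) and Slutsky's theorem, the statistic in (7) at $y=x_\star$ converges to $\chi_d^2$. □

## H PROOF OF THE LOWER BOUND

*Proof of Theorem 3.4.*

**Step 1: a narrow peak.** Let $D=\lfloor c_0L\rfloor$ and $\kappa=D^{\sigma+1}$. Consider the entire function

$$\varphi(z)=\left(\frac{\sin\sqrt{\kappa z}}{\sqrt{\kappa z}}\right)^2,\qquad \varphi(0)=1.$$

The inequality $\csc^2x\ge x^{-2}+1/3$ holds for $0<|x|<\pi$ by the Laurent series, and for $|x|\ge\pi$ because $\csc^2x\ge1$. It gives

$$0\le\varphi(z)\le(1+\kappa z/3)^{-1}\qquad(z\ge0).\tag{21}$$

At a complex point within distance $s$ of $[0,\infty)$, one has $|\varphi|\le e^{2\sqrt{\kappa s}}$. Cauchy's estimate with radius $j^2/\kappa$ shows that, for real $z\ge-s$,

$$|\varphi^{(j)}(z)|\le e^{2\sqrt{\kappa s}+2j}\,\frac{\kappa^j}{j!}\le e^{2\sqrt{\kappa s}+(\sigma+1)D}e^{2j}(j!)^\sigma.\tag{22}$$

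The second inequality uses $D^j/j!\le e^D$. In particular, $|\varphi'|\le e^2\kappa$ on $[0,\infty)$.

If $\sigma=1$, take $\chi\equiv1$ and $s=2$. If $\sigma>1$, we use Hörmander (1990, Theorem 1.3.5). For positive nonincreasing widths $\tau_i$ with finite sum $s$, it provides a smooth probability density on $[0,s]$ whose $(j-1)$th derivative is bounded by $2^{j-1}/(\tau_1\cdots\tau_j)$. Take $\tau_i=\max(i,D)^{-\sigma}$, so that $s\le CD^{1-\sigma}$. A translate $\chi$ of the distribution function vanishes below $-s$, equals one on $[0,\infty)$, and satisfies $|\chi^{(j)}|\le2^j(e^Dj!)^\sigma$.

In both cases $\kappa s\le CD^2$. By (22) and Leibniz's rule, $|(\chi\varphi)^{(j)}|\le e^{CD}10^j(j!)^\sigma$ on $[-2,2]$. Choose $c_0$ so that $e^{CD}\le n^{1/24}$, and set $\alpha=n^{-1/3}$ and $\psi=\alpha\chi\varphi$. Then

$$|\psi^{(j)}|\le n^{-7/24}10^j(j!)^\sigma\quad\text{on }[-2,2].\tag{23}$$

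**Step 2: the models.** On the Euclidean plane, with $x_1=a=0$, let

$$f_\pm(z,y)=\tfrac12(z\mp1)^2+\tfrac\lambda2y^2-y\,\psi(\pm z).$$

Each oracle adds an independent fair sign to the second coordinate of the gradient. The target is $(0,\alpha/\lambda)$, with

$$H_\star=\operatorname{diag}\{1-\alpha\psi''(0)/\lambda,\ \lambda\},\qquad \operatorname{tr}\Sigma_\star=1/(2\lambda^2).$$

By (23), Assumptions B.1–B.2 hold with $\rho=1$, $\mu=1/2$, $\delta=2$ and $M$ depending only on $\sigma$.

Fix a linear design and let $\mathcal E_0=\sup_\lambda\mathcal E$. We may assume $\mathcal E_0\le L^{\sigma+2}$, since otherwise the claim holds.

**Step 3: a linear representation.** Put $\bar\alpha=10n^{-7/24}$ and $z_{m,l}=1-(1-\eta_m)^l$. Induction over local steps gives two deterministic bounds. First, $|y|\le4$, since its multiplier is $1-\lambda\eta_m\ge0$ and its forcing is at most 2. Second, after $l$ steps of round $m$, the first coordinate of client $\pm$ is within $4\bar\alpha$ of $\pm z_{m,l}$. Indeed, the deviation has multiplier $1-\eta_m$ and forcing at most $4\bar\alpha$. Synchronization preserves both bounds, because $\pm z_{m,E_m}$ average to zero.

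Number all local steps $i=1,\dots,n$ and denote their sizes by $\eta^{(i)}$. Put $\varphi_i=\varphi(z_{m,l})$ if step $i$ starts at local index $l$ of round $m$. The client average of the second coordinate obeys

$$\bar y_{i+1}=(1-\lambda\eta^{(i)})\bar y_i+\eta^{(i)}F_i,\qquad\bar y_1=0,\tag{24}$$

with $F_i=\alpha\varphi_i+\xi_i+O(\bar\alpha^2)$. Here the $\xi_i$ are independent averages of two fair signs.

For any forcing in (24), the design's weighted sum equals $\sum_ic_i(\lambda)F_i$, where the coefficients $c_i(\lambda)$ are deterministic. Since $\|c\|_1\le\sqrt n\|c\|_2$, the estimation error in the second coordinate is

$$Y=\alpha e(\lambda)+\sum_ic_i(\lambda)\xi_i+O\{n^{-1/12}\|c(\lambda)\|_2\},\qquad e(\lambda)=\sum_ic_i(\lambda)\varphi_i-\frac1\lambda.$$

The fourth moment of a constant plus a sum of weighted signs is at most three times its squared second moment. Hence $\mathbb EY^4\le16(\mathbb EY^2)^2$ for large $n$. Scaling $Y$ down and using $\min(t,1)\ge t-t^2$ gives

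$$\mathbb E\min(Y^2,1)\ge t-16t^2\qquad\text{for all }0\le t\le\mathbb EY^2.$$

The left side is $\widetilde O(1/n)$. It follows that $\mathbb EY^2\le\{1+\widetilde O(1/n)\}\mathbb E\min(Y^2,1)$. Thus, uniformly in $\lambda$,

$$\|c(\lambda)\|_2=\widetilde O(n^{-1/2}),\qquad e(\lambda)=\widetilde O(n^{-1/6}),\qquad \|c(1)\|_1^2\le(1+2\mathcal E_0)\{1+O(n^{-1/12})\}.\tag{25}$$

**Step 4: continuous time.** Let $t_i=\sum_{l<i}\eta^{(l)}$. For a function $Z$ of time, let $\mathcal W[Z]$ be the design's weighted sum of its values at the synchronization times.

Let $F$ be right-continuous, zero on $(-\infty,0)$ and of finite total variation $\operatorname{TV}(F)$. Put $Z_\lambda^F(t)=\int_0^\infty e^{-\lambda s}F(t-s)\,ds$. Its right derivative $F-\lambda Z_\lambda^F$ has variation at most $2\operatorname{TV}(F)$, because $\lambda Z_\lambda^F$ averages translates of $F$. The values $Z_\lambda^F(t_i)$ therefore solve (24) with forcing $F(t_i)+d_i$, where $\sum_i|d_i|\le2\operatorname{TV}(F)$. Consequently,

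$$\Big|\mathcal W[Z_\lambda^F]-\sum_ic_i(\lambda)F(t_i)\Big|\le2\|c(\lambda)\|_2\operatorname{TV}(F).\tag{26}$$

If step $i$ starts at local index $l$ of round $m$, set $Q(t)=\varphi(z_{m,l+1})$ on $[t_i,t_{i+1})$. Set $Q=0$ outside the run. Within a round, $z_{m,l}$ increases in $[0,1]$. Hence $\operatorname{TV}(Q)$ and $\sum_i|Q(t_i)-\varphi_i|$ are both $O(\kappa T)=\widetilde O(1)$. Equations (25) and (26) give

$$\mathcal W[Z_\lambda^Q]=1/\lambda+\widetilde O(n^{-1/6})\qquad(1/2\le\lambda\le3/2).\tag{27}$$

**Step 5: expansion in the curvature.** Let $\pi_j(t)=e^{-t}t^j/j!$ for $t\ge0$, and put $a_j=\mathcal W[\pi_j*Q]$. For $j\ge1$, apply (26) with $\lambda=1$ and $F=\pi_{j-1}*Q$. Since $\pi_j=\pi_0*\pi_{j-1}$ and $\operatorname{TV}(F)\le\operatorname{TV}(Q)$,

$$a_j=\sum_ic_i(1)(\pi_{j-1}*Q)(t_i)+\widetilde O(n^{-1/2}),\tag{28}$$

uniformly in $j$. With (25) and (27), this shows that $\sup_{j\ge0}|a_j|=\widetilde O(1)$.

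For $x=1-\lambda$, we have $e^{-\lambda t}=\sum_jx^j\pi_j(t)$ and $1/\lambda=\sum_jx^j$. Truncating these series in (27) at degree $J$ costs $\widetilde O(2^{-J})$. Hence

$$P(x):=\sum_{j=0}^J(a_j-1)x^j=\widetilde O(n^{-1/6})\qquad(-1/2\le x\le1/2).$$

Bernstein's ellipse inequality states that a polynomial of degree $J$ bounded by one on $[-1,1]$ is bounded by $e^{Js}$ inside the ellipse with semiaxes $\cosh s$ and $\sinh s$. This ellipse contains the disc of radius $s$. With $s=1/12$, it follows that $P=\widetilde O(n^{-1/12})$ on the complex circle $|x|=1/24$.

Cauchy's estimate now gives $|a_j-1|\le24^j\widetilde O(n^{-1/12})$. This is $O(n^{-1/20})$ for $j\le V:=\lfloor L/100\rfloor$. Average (28) over $1\le j\le V$, and write $\bar\pi=V^{-1}\sum_{j<V}\pi_j$. We obtain

$$1-O(n^{-1/20})\le\|c(1)\|_1\,\sup_t(\bar\pi*Q)(t).\tag{29}$$

**Step 6: counting rounds.** The function $\bar\pi$ is a probability density bounded by $1/V$. Fix $t$ and draw $s$ from $\bar\pi$. Let $\vartheta$ be the time elapsed at $t-s$ since the start of the current round, with $\vartheta=\infty$ outside the run.

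There are at most $T$ rounds, so $\mathbb P(\vartheta\le x)\le Tx/V$. Thus $\vartheta$ stochastically dominates the uniform law on $[0,V/T]$, an interval contained in $[0,1]$. During step $l$ of round $m$, we have $z_{m,l+1}\ge1-e^{-\vartheta}\ge\min(\vartheta,1)/2$. With $A=\kappa V/(6T)$, (21) gives

$$(\bar\pi*Q)(t)\le\mathbb E\frac1{1+\kappa\min(\vartheta,1)/6}\le\int_0^1\frac{dx}{1+Ax}\le\frac1{\sqrt{1+A}},$$

where the last step is Cauchy–Schwarz. Combining this with (25) and (29),

$$1+2\mathcal E_0\ge(1+A)\{1-O(n^{-1/20})\}.$$

Since $A\ge cL^{\sigma+2}/T\ge c/L$, we conclude that $\mathcal E_0\ge A/4$ for large $n$. □

*Proof of Corollary 3.5.* For the upper bound, take $h=h_*J^{1-\sigma}$, $\Theta=\max(1,2/\mu)L$ and $\varepsilon=8\Theta J^2/(hT)$. In the stated range, $\varepsilon\le1/2$ and $1/L\le L^{\sigma+2}/T$. By Lemma C.1 and (12), the construction is a linear design with at most $T$ rounds. Equation (9) bounds its loss by $CL^{\sigma+2}/T$, uniformly over the class. Theorem 3.4 gives the matching lower bound.

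The function $\mathcal E^*(n,T)$ is nonincreasing in $T$. Sufficiency therefore follows from the upper bound at $\min(T_n,L^{\sigma+3})$. On any subsequence with $T_n=O(L^{\sigma+2})$, Theorem 3.4 gives $\mathcal E^*(n,T_n)\ge cL^{\sigma+2}/\max(T_n,L)$. This proves necessity and the final assertion. □
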